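# STRUCTURE IDENTIFICATION USING SEPARATE VALIDATION DATA – OPTIMAL RATE WITH NO BOUND ON THE MODEL ORDER

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Order Selection, Validation, Convergence Rate, Stochastic Processes.

## Abstract

Structure selection on separate validation data is known to give the best possible prediction performance in the limit, provided the empirical criteria converge uniformly over the model set. We prove that this remains true when the model set is enlarged by the ARX models of all orders, where uniform convergence fails. No penalty, parameter constraint or bound on the order is used, and the system may be non-linear. Within the ARX family, the excess prediction error after $2l$ observations is $O(\log l/l)$ with probability one if the data are exponentially forgetting of an order above four. This rate is optimal. Any order above two gives a polynomial rate.

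## 1 Introduction

A common way to choose a model structure is to fit every candidate to one part of a data record, and to keep the one that best predicts the other part. Johansen and Weyer [1], building on Ljung [2], proved that the expected squared prediction error of the resulting model tends to its infimum over the model set. Their theorem assumes uniform convergence of the empirical criteria, which they derive from finite $\epsilon$-nets for the whole model set. This excludes the most familiar application, the choice of the orders of a least squares ARX model. It also excludes overfitting, since under this hypothesis the same limit is reached by minimizing the estimation criterion over all models. The rate of convergence for exponentially forgetting data is left open in [1].

Let
$$Z_{2l}=(z_1,\dots,z_{2l}),\qquad z_t=(u_t,y_t),$$
be a record of inputs $u_t$ and outputs $y_t\in R^m$. We study the procedure of [1] when the competitors include ARX structures of every order, among them structures with more parameters than observations. We show that uniform convergence is needed only for the remaining structures, and we obtain the optimal rate within the ARX family. The reason is that a linear filter cannot gain much on the estimation data by overfitting without losing on the validation data.

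Among related results, the oracle inequalities for validation in [3, Ch. 7] concern independent data and bounded predictors. Those in [4] cover uniformly ergodic Markov chains, with a bounded loss and finitely many candidates. Optimal rates for a single compact structure are given in [5]. For Gaussian autoregressions with exponentially decaying coefficients, the minimax rate was found in [6], and attained by regularized least squares with a suitably prescribed order. The efficiency theory of AIC and FPE [7, 8] restricts the candidate orders to $o(\sqrt l)$. So does its extension to non-linear processes by Jirak and Köstenberger [9], which requires more than eight moments. That theory identifies the exact constant and allows slower forgetting, which we do not attempt. Prior bounds on the order have been removed for penalized likelihood estimates of a true finite order in other model classes [10, 11]. We know of no earlier convergence result for validation among unconstrained least squares models of all orders.

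Section 2 contains the assumptions and five lemmas. Section 3 describes the procedure, proves the main theorem, and shows that its rate cannot be improved. Conclusions follow in section 4.

## 2 Assumptions and Preliminary Results

Let $x_t\in R^d$ be a known function of $Z_t$ whose first $m$ components are $y_t$. The basic choice is $x_t=(y_t,u_t)$, but non-linear functions of the data may be appended. We set $x_t=0$ for $t\le0$. An $m\times d$ matrix $P=(p_{ri})$ of non-negative integers defines the ARX structure
$$\hat y^r_t=\sum_{i=1}^d\sum_{j=1}^{p_{ri}}\theta_{rij}\,x^i_{t-j},\qquad r=1,\dots,m,\tag{1}$$
with unconstrained real parameters.

**Assumption M.** The set of structures is $\mathcal S=\mathcal S_0\cup\mathcal P$. Here $\mathcal S_0$ is an arbitrary, possibly empty, set of possibly non-linear structures. The set $\mathcal P$ consists of ARX structures, and contains every $P$ whose entries are all equal. □

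The corresponding model sets are denoted by $\mathcal M=\mathcal M_0\cup\mathcal L$.

**Assumption S1.** There are independent random elements $\xi_1,\xi_2,\dots$ such that $x_t$ is a function of $\xi_1,\dots,\xi_t$ and $Ex_t=0$. For some $\gamma>2$, $C$ and $\lambda\in(0,1)$,
$$E\|x_t-E(x_t\mid\xi_{s+1},\dots,\xi_t)\|^\gamma\le C\lambda^{t-s},\qquad 0\le s\le t.$$
□

This is exponential forgetting of order $\gamma$ for a system driven by independent disturbances. The order used in [1, 2] is four. Feedback is allowed, and no model needs to describe the system correctly.

**Assumption S2.** There is a $c>0$ such that $E(\sum_{t\ge1}v_tx_t)^2\ge c\sum_t\|v_t\|^2$ for all finite sequences of row vectors $v_t$. There are also matrices $R_j$ and constants $C$ and $\beta<1/2$ such that
$$\Big\|\sum_{t=1}^l(Ex_{t+j}x_t^T-R_j)\Big\|\le Cl^\beta,\qquad l\ge1,\ j\ge0.$$
□

The first part is persistence of excitation. The second is automatic for stationary data, and also admits decaying transients and periodic variation. Unlike [1], we exclude deterministic signal components.

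From now on $c,C>0$ and $\lambda\in(0,1)$ are constants that may change from line to line. A *filter* is a polynomial $b(\zeta)=\sum b_j\zeta^j$ with row vector coefficients, acting by $(bx)_t=\sum b_jx_{t-j}$. We write $\|b\|^2=\sum\|b_j\|^2$ and $\|b\|_1=\sum\|b_j\|$. For signals, $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ are the Euclidean product and norm over the times in $I$. The Frobenius norm is $\|\cdot\|_F$, and $\int$ is the mean over the unit circle.

Let $\overline Ef_t=\lim_l l^{-1}\sum_{t\le l}Ef_t$ and $\Gamma(b,b')=\overline E(bx)_t(b'x)_t$. By S1 we have $\|R_j\|\le C\lambda^j$. Together with S2 this gives
$$\Gamma(b,b')=\int b\,\Phi\,b'^*,\qquad cI\le\Phi\le CI,\tag{2}$$
where $\Phi$ is the spectral density of $(R_j)$. Thus $\Gamma$ extends to square summable power series.

Fix an output $r$. Its prediction error in (1) is $ax$, where $a$ is a filter whose coefficient $a_0$ is the $r$th unit row. Let $a^\star$ minimize $\Gamma(a,a)$ over the square summable series with this $a_0$. Then
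$$\Gamma(a^\star,b)=0\ \text{ if } b_0=0,\qquad \Gamma(a,a)-\Gamma(a^\star,a^\star)=\Gamma(a-a^\star,a-a^\star).\tag{3}$$
Moreover,
$$\|a_j^\star\|\le C\lambda^j,\qquad \|a^\star(\zeta)\|\ge c\quad\text{for }|\zeta|=1.\tag{4}$$
The first bound follows from the normal equations, because a boundedly invertible matrix on $\ell^2$ with exponential off-diagonal decay has an inverse with such decay [12]. For the second, take $b=\zeta^ja^\star$ in (3). This shows that $a^\star\Phi a^{\star*}$ equals the constant $\Gamma(a^\star,a^\star)\ge c$.

We next fix the scales of the analysis. The estimation and validation times are $I_1=[1,l]$ and $I_2=(l+k,2l]$, where the gap $k\ge0$ is fixed. Put $\delta=1/2-1/\gamma$, choose $0<\epsilon<\delta/4$, and let
$$\mu=\lceil\log^2l\rceil,\qquad B=l^{1/\gamma+\epsilon},\qquad\Lambda=\sqrt{l\log l}+l^\epsilon B^2.$$
We always take $l$ large. Then
$$B^\gamma\ge l,\qquad l^\epsilon B^2\le l^{1-5\delta/4},\qquad\Lambda\le2B\sqrt l.\tag{5}$$
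The notation $f\preceq g$ means $f\le C(\log l)^Cg$. Let $a^\circ$ be $a^\star$ truncated at lag $\mu$, and put $e=a^\circ x$. By (4), $\|a^\circ-a^\star\|_1$ decays faster than any power of $l$.

Let $\Omega_l$ be the event $\max_{t\le2l}\|x_t\|\le B/2$. It fails with probability at most $Cl^{-\epsilon\gamma}$. With probability one it occurs for all large $l$, because $\sum_t\Pr(\|x_t\|>t^{1/\gamma+\epsilon/2})<\infty$.

We say that a statement holds *w.h.p.* if, for every $N$, its constants can be chosen so that the probability that $\Omega_l$ occurs and the statement fails is $O(l^{-N})$. Polynomially many such statements with common constants hold simultaneously w.h.p. By the Borel–Cantelli lemma they then hold for all large $l$, with probability one.

Let $x_t'=E(x_t\mid\xi_s,\ t-\mu<s\le t)$. Let $\bar x_t$ be the projection of $x'_t$ on the ball of radius $B$, minus the mean of this projection. That mean is $O(B^{1-\gamma})$. By S1 and the inequalities of Markov and Hölder,
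$$\max_{t\le2l}\|x_t-x_t'\|\le l^{-2},\qquad\max_{t\le2l}\|x_t-\bar x_t\|\le CB/l\qquad\text{w.h.p.},\tag{6}$$
$$\|E\bar x_t\bar x_s^T-Ex_tx_s^T\|\le CB^{2-\gamma}\le CB^2/l.\tag{7}$$

Two standard inequalities will be used. The first is Freedman's inequality [13], which contains Bernstein's. For martingale differences bounded by $b$, the probability that their sum exceeds $\sqrt{2vy}+by$ in modulus while their conditional variances sum to at most $v$ is at most $2e^{-y}$.

For the second, let $|\cdot|_q$ be the $L^q$ norm, and let a superscript $(s)$ indicate that $\xi_s$ is replaced by an independent copy. Burkholder's inequality gives, as in [14],
$$|F-EF|_q^2\le C_q\sum_s|F-F^{(s)}|_q^2,\qquad q\ge2.\tag{8}$$
By S1, $|x_t-x_t^{(s)}|_\gamma\le C\lambda^{t-s}$ for $s\le t$. Conditional expectation and projection on a ball preserve this bound. With $\chi^4=1+B^{4-\gamma}\le1+B^4/l$ we therefore get
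$$|\bar x_t-\bar x_t^{(s)}|_4\le C\chi\lambda^{t-s},\qquad\Big|\sum v_t\bar x_t\Big|_2\le C\|v\|,\qquad\Big|\sum v_t\bar x_t\Big|_4\le C\chi\|v\|.\tag{9}$$

Assumptions S1 and S2 are in force in all probabilistic lemmas. The first lemma collects the upper bounds.

**Lemma 1**

*(a) W.h.p., for all intervals $I\subset[1,2l]$,*
$$\sup_{|\zeta|=1}\Big\|\sum_{t\in I}x_t\zeta^t\Big\|^2\preceq|I|+B^2 .$$
*Consequently $\|b(x1_I)\|^2\preceq(|I|+B^2)\|b\|^2$ for all polynomials $b$ with row or scalar coefficients.*

*(b) Let $b,b'$ be filters of degree at most $4\mu$. Suppose that they are deterministic and $I=I_1$, or that they are functions of $\xi_1,\dots,\xi_l$ and $I=I_2$. Then w.h.p.*
$$\big|\langle bx,b'x\rangle_I-|I|\,\Gamma(b,b')\big|\le C\Lambda\|b\|_1\|b'\|.$$

*(c) Let the filter $b$ be a function of $\xi_1,\dots,\xi_l$ with $b_j=0$ for $j\le4\mu$, and let $f=bx$. W.h.p., if $\|f\|_{I_2}\le l$ then*
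$$|\langle e,f\rangle_{I_2}|\le C\Big(\sqrt{\log l}\,\|f\|_{I_2}+\mu^2B\max_{t\in I_2}|f_t|+1\Big).$$

**Proof.** (a) By (6), replacing $x$ by $\bar x$ changes the sum by at most $CB$. Within a residue class modulo $\mu$ the $\bar x_t$ are independent, centred, bounded by $2B$, and of bounded variance. Apply Bernstein's inequality to each class, at $l^3$ equally spaced values of $\zeta$. This grid suffices, since the derivative of the sum is at most $Cl^2B$. The consequence follows from Parseval's identity.

(b) Normalize so that $\|b\|_1=\|b'\|=1$. Then $\|b'\|_1\preceq1$. Replace $x$ by $\bar x$ and delete the first $5\mu$ terms, at a cost $\preceq B^2$. The values of $\bar x$ that remain are independent of the filters, which may thus be regarded as fixed. By (7) and S2, the mean of the remaining sum differs from $|I|\Gamma(b,b')$ by $\preceq B^2+l^\beta$.

Put $f=b\bar x$ and $f'=b'\bar x$. Cut the sum into blocks $Y_J=\sum_{t\in J}f_tf'_t$ of length $5\mu$, the last possibly shorter. Alternate blocks are independent, and $|Y_J|\preceq B^2$. We have
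$$Y_J-Y_J^{(s)}=\sum_{t\in J}(f_t-f_t^{(s)})f'_t+\sum_{u\ge s}\Big(\sum_{t\in J}f_t^{(s)}b'_{t-u}\Big)(\bar x_u-\bar x_u^{(s)}).$$
By (9) and Young's convolution inequality, both $f_t'$ and the inner sum have $L^4$ norm at most $C\chi$. Also $\sum_t|f_t-f_t^{(s)}|_4\le C\chi$. Hence $|Y_J-Y_J^{(s)}|_2\le C\chi^2$.

At most $10\mu$ values of $s$ affect $Y_J$. By (8), the block variances therefore sum to at most $Cl\chi^4\le C(l+B^4)$. Bernstein's inequality gives the claim.

(c) Replacing $e$ by $\bar e=a^\circ\bar x$ costs at most $C\|f\|_{I_2}$. Deleting the times $t\le l+2\mu$ costs at most $C\mu B\max_{I_2}|f_t|$. Cut the rest into blocks $J=(s,s+2\mu]$, the last possibly shorter.

On such a block, $f$ is determined by $\xi_1,\dots,\xi_{s-2\mu}$, while $\bar e$ is centred and determined by $\xi_{s-2\mu+1},\dots,\xi_{s+2\mu}$. For fixed $\alpha$, the variables
$$1\{\max_J|f_t|\le\alpha\}\,\langle\bar e,f\rangle_J$$
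thus form martingale differences along alternate blocks. They are bounded by $C\mu B\alpha$, and by (9) their conditional variances are at most $C\|f\|_J^2$. On the event $\|f\|_{I_2}\le\nu$, $\max_{I_2}|f_t|\le\alpha$, Freedman's inequality bounds their sum w.h.p. by $C(\nu\sqrt{\log l}+\mu B\alpha\log l)$. Take a union over $\alpha,\nu\in\{j/l:1\le j\le l^2\}$. □

The fitted coefficients may be arbitrarily large, so we shall bound validation errors only from below, in the spirit of the small-ball method [15]. For a matrix $T$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, put
$$\|T\|_{(K)}^2=\min_{\operatorname{rank}L\le K}\|T-L\|_F^2=\sum_{j>K}\sigma_j^2\ \ge\ \|T\|_F^2-K\sigma_1^2.\tag{10}$$
The next lemma is a counterpart, for dependent data with few moments, of the small-ball bound for linear images of independent sub-Gaussian variables [16]. Its proof uses the classical device of Gaussian smoothing of the characteristic function.

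**Lemma 2** *There is an integer $K\preceq1$ with the following property. Let $0\le s<2l$, let $X$ be the stacked vector $(x_{s+1},\dots,x_{2l})$, and let the matrix $T$ and the vector $f$ be functions of $\xi_1,\dots,\xi_s$. Then w.h.p.*
$$\|TX+f\|^2\ge c\|T\|_{(K)}^2 .$$
*The constants do not depend on $s$, $T$ or $f$.*

**Proof.** Put $\gamma'=\min(\gamma,3)$, and let $\tau$ be a negative power of $\mu$ such that $\mu(\mu\tau)^{\gamma'-2}\to0$. We first show that $Y=\sum_{t\le2l}v_tx_t'$ satisfies
$$|E\exp(\mathrm iY)|\le\exp(-c\|v\|^2)\qquad\text{if }\max_t\|v_t\|\le\tau.\tag{11}$$

By S1 and S2, $\operatorname{Var}Y\ge c\|v\|^2$. Group the $\xi_t$ into consecutive blocks $\eta_j$ of length $\mu$, so that $Y=\sum_jY_j(\eta_{j-1},\eta_j)$. Centred functions of the even blocks are orthogonal to centred functions of the odd blocks. Hence one of the two parities generates a $\sigma$-field $\mathcal G$ with $E\operatorname{Var}(Y\mid\mathcal G)\ge\frac12\operatorname{Var}Y$.

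For $j$ of the other parity, the variables $U_j=Y_j+Y_{j+1}$ sum to $Y$ and are independent given $\mathcal G$. Let $W_j$ be the change in $U_j$ when $\eta_j$ is resampled. Then $\sum EW_j^2\ge\operatorname{Var}Y$. Keep a residue class of $j$ modulo 4 that carries at least half of this sum. For these $j$ the variables $\phi_j=E(\exp(\mathrm iU_j)\mid\mathcal G)$ are independent, and $E|\phi_j|^2=E\cos W_j$. Since $\cos w\le1-w^2/2+|w|^{\gamma'}$,
$$|E\exp(\mathrm iY)|\le\prod_j(E\cos W_j)^{1/2}\le\exp\Big(-\tfrac18\operatorname{Var}Y+\tfrac12\sum_jE|W_j|^{\gamma'}\Big).$$
By Minkowski's inequality, the last sum is at most $C\mu(\mu\tau)^{\gamma'-2}\|v\|^2$. This proves (11).

Next let $T$ and $f$ be deterministic, with $\sigma_1\le1$ and $\|T\|_F^2\ge K_0=\lceil\mu^3/\tau^2\rceil$. Put $\alpha^2=\mu/\|T\|_F^2\le\tau^2/\mu^2$. Let $X'$ be formed from the $x_t'$, and let $g$ be an independent standard Gaussian vector. The vector $v=\alpha g^TT$ satisfies the condition in (11), except with probability $Cl\exp(-c\mu^2)$. Therefore
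$$\begin{aligned}E\exp\big(-\tfrac12\alpha^2\|TX'+f\|^2\big)&=E\exp\big(\mathrm i\alpha g^T(TX'+f)\big)\\&\le\prod_j(1+2c\alpha^2\sigma_j^2)^{-1/2}+Cl\exp(-c\mu^2)\le\exp(-c_1\mu)\end{aligned}$$
for some $c_1>0$. By Markov's inequality, $\|TX'+f\|^2\ge c_1\|T\|_F^2$ except with probability $\exp(-c_1\mu/2)$. By (6), the same bound holds w.h.p. for $X$, with a smaller constant.

In the general case, let $\Pi$ project on the orthogonal complement of the first $d\mu$ columns of $T$. Put $K=K_0+d\mu$, and let $\sigma$ be the $K_0$th singular value of $\Pi T$. If $\sigma=0$, then $\|T\|_{(K)}=0$. Otherwise choose a contraction $G$ such that the singular values of $G\Pi T$ are those of $\Pi T$, capped at $\sigma$.

The matrix $G\Pi T/\sigma$ satisfies the conditions of the preceding paragraph. It acts only on times $t>s+\mu$, where the $x_t'$ are independent of $\xi_1,\dots,\xi_s$. Conditioning on these variables gives, w.h.p.,
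$$\|TX+f\|^2\ge\|G\Pi(TX+f)\|^2\ge c\|G\Pi T\|_F^2\ge c\|\Pi T\|_{(K_0)}^2\ge c\|T\|_{(K)}^2 .$$
□

A first consequence is that the estimation data excite all filters of length almost $l$.

**Lemma 3** *There is an integer $n$ with $l\preceq n\le l/4$ such that, w.h.p., every filter $b$ of degree less than $n$ satisfies $\|bx\|^2_{(l/2,l]}\ge cl\|b\|^2$.*

**Proof.** Take $2K$ disjoint intervals $J\subset(l/2,l]$ of length $h=\lfloor l/(5K)\rfloor$. For a complex unit row $v$ and $|\zeta|=1$, consider the real-linear map $x\mapsto(v\sum_{t\in J}x_t\zeta^t)_J$. Its squared Frobenius norm is $2Kh$, and its squared operator norm is at most $h$. Lemma 2 and (10) give
$$\sum_J\Big|v\sum_{t\in J}x_t\zeta^t\Big|^2\ge cl .$$
A grid of polynomial size extends this to all $(v,\zeta)$. By Parseval's identity, $\sum_J\|b(x1_J)\|^2\ge cl\|b\|^2$.

For $n\le h$, the signal $b(x1_J)$ agrees with $bx$ on $J$, apart from the first $n$ times. Its other non-zero values arise from filtering the first $n$ or the last $n$ samples of $J$. By Lemma 1(a), these values contribute $\preceq(n+B^2)\|b\|^2$ in total. Choose $n=\lfloor l/\log^Cl\rfloor$ with $C$ sufficiently large. □

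A second consequence is that long lags show spurious correlation with the optimal prediction error. Put $g_{ij}=\sum_{t\in I_1}e_tx^i_{t-j}$.

**Lemma 4** *W.h.p., for all $i$ and all integers $h$ with $l^\epsilon B^2\le h\le l/3$,*
$$\sum_{h<j\le2h}g_{ij}^2\ge ch^2 .$$

**Proof.** Put $s=l-h$. All factors $x^i_{t-j}$ that occur are functions of $\xi_1,\dots,\xi_s$. The vector $(g_{ij})_{h<j\le2h}$ therefore has the form $TX+f$ of Lemma 2. Apart from zero columns, $T=GA$, where $G_{jt}=x^i_{t-j}$ and $A_{tu}=a^\circ_{t-u}$ for $s<t,u\le l$.

Each row of $G$ consists of $h$ consecutive samples. It has squared norm at least $ch$, by Lemma 2 applied to a coordinate projection. By (4), its full convolution with the reversed filter $a^\circ$ also has squared norm at least $ch$. The corresponding row of $T$ omits $\mu$ terms of this convolution, each of norm at most $CB$. Hence
$$\|T\|_F^2\ge h(ch-C\mu B^2)\ge ch^2 .$$
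Lemma 1(a) gives $\sigma_1(T)^2\le C\sigma_1(G)^2\preceq h$. Now apply (10) and Lemma 2. □

The last lemma is deterministic. It will recover the leading coefficients of a filter despite the loss of $K$ directions in Lemma 2.

**Lemma 5** *Let $h\ge4$, $K\ge1$ and $n\ge hK^2$ be any integers. Let $(Q_\nu)$ be an orthonormal family of at least $n-K$ real scalar polynomials of degree less than $n$. Then every filter $D$ satisfies*
$$\sum_{j\le h}\|D_j\|^2\le\frac Cn\sum_\nu\|Q_\nu D\|^2,$$
*where $C$ is an absolute constant.*

**Proof.** On the unit circle put $\kappa=n^{-1}\sum|Q_\nu|^2$. Bessel's inequality gives $\kappa\le1$, and $\int(1-\kappa)\le K/n$. By the Fejér–Riesz theorem, $\kappa=|f|^2$ for a polynomial $f$ of degree less than $n$ with no zeros in the open disc. The function $U=-\log|f|$ is non-negative and harmonic in the disc, and is the Poisson integral of its boundary values. For $|\zeta_0|\ge1=|\zeta|$ and $0<\rho\le1$ we have $|\zeta_0-\rho\zeta|\ge\rho|\zeta_0-\zeta|$. Factoring $f$ gives
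$$U(\rho\zeta)\le U(\zeta)+n\log(1/\rho).$$

The set $\{\kappa<1/2\}$ has normalized measure at most $2K/n\le1/2$. Let $J$ be one of its component arcs, $\zeta$ an endpoint of $J$, and $\rho=1-|J|$. Then $U(\rho\zeta)\le1+2n|J|\le5K$. The Poisson kernel at $\rho\zeta$ is at least $c/|J|$ on $J$, so $\int_JU\le CK|J|$. Where $\kappa\ge1/2$ we have $U\le1-\kappa$. Thus
$$U(0)=\int U\le CK^2/n\le C/h .$$
By Harnack's inequality, $U\le C$ on the circle $|\zeta|=1-1/h$. Parseval's identity on that circle gives
$$\sum_j(1-1/h)^{2j}\|D_j\|^2\le C\|fD\|^2=\frac Cn\sum_\nu\|Q_\nu D\|^2 .$$
The weights with $j\le h$ are bounded below. □

## 3 Structural and Parametric Identification

Let $\varepsilon_t(M)=y_t-\hat y_t(M)$. The expected, estimation and validation criteria are
$$\overline V(M)=\overline E\|\varepsilon_t(M)\|^2,\qquad V_l(M)=\frac1l\|\varepsilon(M)\|_{I_1}^2,\qquad V'_l(M)=\frac1{l-k}\|\varepsilon(M)\|^2_{I_2}.$$

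**Assumption A1.** Each structure $S$ contains a model $\hat M_{S,l}$ that minimizes $V_l$ within $S$. For $P\in\mathcal P$, the chosen minimizer is a measurable function of $x_1,\dots,x_l$, has zero coefficients at lags $j\ge l$, and depends on $P$ only through the numbers $\min(p_{ri},l-1)$. □

The regressors with lag $j\ge l$ vanish on the estimation data, so the minimum norm least squares solution satisfies A1. Some such convention is necessary. For white Gaussian $x_t=y_t$, the coefficients at lags $l,\dots,2l-1$ do not affect $V_l$, but they can produce any validation residuals. If they ran through a dense set as the order varied, the infimum of $V_l'$ over the fitted models would be zero.

**Assumption A2.** With probability one, $V'_l(\hat M_{S,l})$ attains its minimum over $S\in\mathcal S$. □

By A1 there are at most $l^{md}$ different fitted ARX models, so the minimum over $\mathcal P$ always exists. The procedure is that of [1]:
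$$\hat S_{2l}\in\arg\min_{S\in\mathcal S}V_l'(\hat M_{S,l}),\qquad\hat M_{2l}=\hat M_{\hat S_{2l},l}.$$
Let $\hat P$ be any minimizer of the same criterion over $\mathcal P$, and put $V^\star=\inf_{M\in\mathcal L}\overline V(M)$. Our main result is the following.

**Theorem 1** *Suppose M, S1, S2, A1 and A2 hold.*

*(i) For every $\eta>0$ there is a constant $C$ such that, with probability one, for all large $l$,*
$$\overline V(\hat M_{\hat P,l})-V^\star\le C\Big(\frac{\log l}{l}+l^{\,4/\gamma-2+\eta}\Big).\tag{12}$$
*In particular, the left side is $O(\log l/l)$ if $\gamma>4$. The constant depends only on $\eta$, $d$, $k$ and the constants in S1 and S2. The probability that (12) fails at a given $l$ tends to zero uniformly over systems that share these constants.*

*(ii) Suppose also that, with probability one,*
$$\sup_{M\in\mathcal M_0}|V_l(M)-\overline V(M)|\to0,\qquad\sup_{S\in\mathcal S_0}|V_l'(\hat M_{S,l})-\overline V(\hat M_{S,l})|\to0.\tag{13}$$
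*Then*
$$\overline V(\hat M_{2l})\to\inf_{M\in\mathcal M}\overline V(M)\qquad\text{with probability one.}$$

Theorem 3 of [1] requires (13) on all of $\mathcal M$ and $\mathcal S$. On $\mathcal L$ the first supremum is infinite for every $l$, since a coefficient at lag $l$ affects $\overline V$ but not $V_l$.

Uniform convergence is replaced by a one-sided inequality. For an output $r$ and a structure $P$, let $a$ be the fitted error filter, and put
$$D=a-a^\circ,\qquad\Delta=\|ax\|_{I_2}^2-\|e\|_{I_2}^2 .$$
Lemma 6 below shows that, w.h.p., for all $r$ and $P$,
$$\Delta\le l^{1-\delta}\qquad\text{implies}\qquad\Delta\ge cl\|D\|^2-C\Lambda^2/l.\tag{14}$$

**Proof of Theorem 1.** (i) We first exhibit one good candidate. Let all orders equal $p_0=\lceil C\log l\rceil$. By (4), $C$ can be chosen so that the truncation $a^\bullet$ of $a^\star$ at lag $p_0$ satisfies $\|a^\bullet-a^\star\|\le1/l$.

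The unit sphere of the filters supported on lags $1,\dots,p_0$ has a $1/2$-net with at most $5^{dp_0}$ elements, which is polynomial in $l$. Lemma 1(b) and (3) therefore give, w.h.p.,
$$|\langle a^\bullet x,bx\rangle_{I_1}|\le C\Lambda\|b\|$$
for all filters $b$ supported on these lags. For $b=a-a^\bullet$, the normal equations give $\|bx\|_{I_1}^2=-\langle a^\bullet x,bx\rangle_{I_1}$. By Lemma 3, $\|b\|\le C\Lambda/l$, and so $\|D\|\le C\Lambda/l$. This $D$ has degree at most $\mu$. Lemma 1(b) on $I_2$ then yields, for every output,
$$\Delta\le C\Lambda\|D\|+Cl\|D\|^2\le C\Lambda^2/l .$$

For $\hat P$, the sum of the $\Delta$ over the outputs is therefore at most $C\Lambda^2/l$. By (14), each term is at least $-C\Lambda^2/l$. Thus every output satisfies $|\Delta|\le C\Lambda^2/l$, which is $o(l^{1-\delta})$ by (5). A second use of (14) gives
$$\|D\|\le C\Lambda/l.\tag{15}$$
Now (2) and (3) prove (12), if we choose $\epsilon\le\eta/6$. All constants and probability bounds depend only on the quantities listed in the theorem. Lemma 1(b) with $b=b'=a^\circ$ also shows that $V'_l(\hat M_{\hat P,l})\to V^\star$.

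(ii) Let $M\in\mathcal M_0$ have structure $S$. As in [1], (13) gives, uniformly in $M$,
$$V_l'(\hat M_{S,l})\le V_l(\hat M_{S,l})+o(1)\le V_l(M)+o(1)\le\overline V(M)+o(1).$$
Together with the last statement in the proof of (i), this gives $V_l'(\hat M_{2l})\le\inf_{\mathcal M}\overline V+o(1)$.

It remains to see that $\overline V(\hat M_{2l})-V_l'(\hat M_{2l})\to0$. When $\hat S_{2l}\in\mathcal S_0$, this follows from (13). Otherwise $\hat S_{2l}$ is a minimizer over $\mathcal P$, and both terms tend to $V^\star$. □

By (15), the coefficients also converge, without a compactness assumption.

**Corollary 1** *Under the assumptions of Theorem 1(i), the coefficient sequence of $\hat M_{\hat P,l}$ converges in $\ell^2$ to that of the best linear predictor, with probability one. The squared distance obeys the bound in (12).* □

It remains to verify the one-sided inequality.

**Lemma 6** *Suppose S1, S2 and A1 hold. Then, w.h.p., (14) holds for all outputs and all ARX structures.*

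**Proof.** There are polynomially many fitted models, so it suffices to treat one output and one structure, with orders $p_1,\dots,p_d\le l-1$. We work on the event where all applications of Lemmas 1–4 below are valid, and assume $\Delta\le l^{1-\delta}$.

Let $w$ be $Dx$ on $I_2$, and zero elsewhere. Then
$$\Delta=2\langle e,w\rangle+\|w\|^2.\tag{16}$$
Since $\|e\|_{I_2}^2\preceq l$, we have $\|w\|^2\preceq l$. Split $D=D^-+D^+$ into the lags up to $4\mu$ and the remaining lags, and split $w=w^-+w^+$ accordingly.

*Step 1: The validation data control $D$ up to low rank.* Let $T_D$ be the $l\times dl$ block lower triangular Toeplitz matrix that filters a signal on $[1,l]$ by $D$. Up to a vector determined by the estimation data, $w$ equals $T_D(x_{l+1},\dots,x_{2l})$ with the first $k$ entries removed. Lemma 2 gives
$$T_D=L+H,\qquad\operatorname{rank}L\le K+k,\qquad\|H\|_F^2\le C\|w\|^2.\tag{17}$$

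*Step 2: They control the leading coefficients.* Take $n$ from Lemma 3. A scalar polynomial $Q$ of degree less than $n$ defines $d$ signals on $[1,l]$, by placing its coefficients at times $1,\dots,n$ in one of the components. The polynomials for which $L$ annihilates all $d$ signals form a subspace of codimension at most $d(K+k)$. Let $(Q_\nu)$ be an orthonormal basis of this subspace, and write
$$Q_\nu D=F_\nu+\zeta^lG_\nu,\qquad\deg F_\nu<l,\quad\deg G_\nu<n.$$
The components of $F_\nu$ are the images of the $d$ signals under $T_D$, and hence under $H$. These signals are orthonormal, so
$$\sum_\nu\|F_\nu\|^2\le\|H\|_F^2\le C\|w\|^2 .$$

For $3l/2<t\le2l$ we have
$$(G_\nu x)_{t-l}=(Q_\nu w)_t-(F_\nu x)_t .$$
Since $\sum|Q_\nu|^2\le n$ on the circle, $\sum\|Q_\nu w\|^2\le n\|w\|^2$. Lemma 1(a) gives $\|F_\nu x\|^2_{[1,2l]}\preceq l\|F_\nu\|^2$. Lemma 3, which holds for all filters simultaneously, now gives $\sum\|G_\nu\|^2\preceq\|w\|^2$.

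Thus $\sum\|Q_\nu D\|^2\preceq\|w\|^2$. Apply Lemma 5 with $h=4\mu$, and with $d(K+k)$ in place of $K$. Together with Lemma 1(a), it gives
$$\|D^-\|^2\preceq\|w\|^2/l,\qquad\|D^-x\|_{[1,2l]}\preceq\|w\|.\tag{18}$$

*Step 3: A rough bound on $w$.* By (18), $\|w^+\|\preceq\|w\|\preceq\sqrt l$, so Lemma 1(c) applies to $w^+$. Since $D_0=0$, (3) gives $|\Gamma(a^\circ,D^-)|\le\|D^-\|/l$. Parts (b) and (c) of Lemma 1 yield
$$|\langle e,w\rangle|\le C\Big(\Lambda\|D^-\|+\sqrt{\log l}\,\|w^+\|+\mu^2B\max_t|w_t^+|+1\Big).\tag{19}$$
By (5), (18) and $\max|w_t^+|\le\|w^+\|$, the right side is $\preceq B\|w\|+1$. Inserting this in (16) gives
$$\|w\|^2\le Cl^{1-\delta}.\tag{20}$$

*Step 4: The model does not overfit.* In this step and the next, $e$ and $x$ are restricted to $I_1$. Put $v=T_Dx$, so that $e+v$ is the least squares residual. A superscript $[j]$ denotes delay by $j$ steps followed by restriction to $I_1$. Then $v^{[j]}=T_Dx^{[j]}$.

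Let $J=\lceil l^{1-\delta/3}\rceil$. For $0\le j<J$, Lemma 1(a) gives
$$|\langle e,v\rangle-\langle e^{[j]},v^{[j]}\rangle|\le\|e\|_{(l-J,l]}\|v\|\preceq\sqrt J\,\|v\|.$$
Let $\Pi$ be the orthogonal projection on the range of $L$. By (17),
$$|\langle e^{[j]},v^{[j]}\rangle|\le\|\Pi e^{[j]}\|\,\|v\|+\|e\|\,\|Hx^{[j]}\|.$$
By Lemma 1(a), the matrix with columns $e^{[j]}$ and the matrix with columns $x^{[j]}$ have squared operator norms $\preceq l$. Hence
$$\sum_{j<J}\|\Pi e^{[j]}\|^2\preceq l,\qquad\sum_{j<J}\|Hx^{[j]}\|^2\preceq l\|w\|^2 .$$
Average over $j$, and use the Cauchy–Schwarz inequality and (20):
$$|\langle e,v\rangle|\preceq\big(\sqrt J+\sqrt{l/J}\big)\|v\|+\frac{l\|w\|}{\sqrt J}\preceq\sqrt J\,\|v\|+l^{1-\delta/3}.$$
Completing the square, we obtain
$$\|e\|^2-\|e+v\|^2=-2\langle e,v\rangle-\|v\|^2\preceq l^{1-\delta/3}.\tag{21}$$

*Step 5: The orders are at most $l^{1-\delta/8}$.* Let $\Pi_P$ be the orthogonal projection in $R^l$ on the span of the regressors of the structure. The filter $a^\circ+D^-$ is $a$ truncated at lag $4\mu$, so it belongs to the structure. Therefore
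$$e+v=(I-\Pi_P)(e+D^-x).$$
By (18) and (20), $\|e+v\|^2$ differs from $\|e\|^2-\|\Pi_Pe\|^2$ by $\preceq l^{1-\delta/2}$. With (21) this gives $\|\Pi_Pe\|^2\preceq l^{1-\delta/3}$. By the operator norm bound of Step 4,
$$\sum_{j=1}^{p_i}g_{ij}^2\preceq l\,\|\Pi_Pe\|^2\preceq l^{2-\delta/3}.$$
If $p_i>l^{1-\delta/8}$, Lemma 4 with $h=\lfloor l^{1-\delta/8}/2\rfloor$ bounds the left side below by $cl^{2-\delta/4}$. This is impossible for large $l$. Hence $p=\max(\mu,p_1,\dots,p_d)$ is at most $l^{1-\delta/8}$.

*Step 6: The sharp bound.* Since $D$ is supported on lags $1,\dots,p$, we have $\|T_D\|_F^2\ge(l-p)\|D\|^2$ and $\sigma_1(T_D)^2\le p\|D\|^2$. By (10), (17) and Step 5,
$$\|w\|^2\ge cl\|D\|^2.\tag{22}$$
Lemma 1(b) with $b=b'=D^-$ gives $\|w^-\|^2\le Cl\|D\|^2$. Hence $\|w^+\|\le C\|w\|$, and the first two terms in (19) are at most $C\Lambda\|w\|/\sqrt l$.

For the third term we improve the bound on $p$. The normal equations state that $g_{ij}=-\sum_{t\in I_1}v_tx^i_{t-j}$ for $1\le j\le p_i$. Two applications of Lemma 1(a) give
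$$\sum_{j=1}^{p_i}g_{ij}^2\preceq l\|v\|^2\preceq l^2\|D\|^2 .$$
Lemma 4 with $h=\lfloor p_i/2\rfloor$, whenever this is at least $l^\epsilon B^2$, now shows that $p\preceq l\|D\|+l^\epsilon B^2$. By the Cauchy–Schwarz inequality and Lemma 1(a), $|w_t^+|\preceq\sqrt{p+B^2}\,\|D\|$. Consequently
$$\mu^2B\max_t|w_t^+|\preceq\Big(B\sqrt{l\|D\|}+l^{\epsilon/2}B^2\Big)\|D\|\preceq l^{-\epsilon/2}\Big(l\|D\|^2+\Lambda\|D\|\Big).$$
The factor $l^{-\epsilon/2}$ absorbs all logarithms. By (22), the bound (19) becomes
$$|\langle e,w\rangle_{I_2}|\le o(1)\|w\|^2+C\Lambda\|w\|/\sqrt l+C\le\tfrac14\|w\|^2+C\Lambda^2/l .$$
Finally, (16) and (22) give (14). □

The rate $\log l/l$ cannot be improved by any method. For Gaussian autoregressions the minimax lower bound is due to Goldenshluger and Zeevi [6]. We include a version in probability, by Assouad's standard argument.

**Proposition 1** *For each $\gamma>2$ there is a class of systems satisfying S1 and S2 with common constants, with the following property. For all large $l$ and every estimator $\tilde M(Z_{2l})\in\mathcal L$, some system in the class satisfies*
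$$\Pr\big(\overline V(\tilde M)-V^\star\ge c\log l/l\big)\ge1/7 .$$

**Proof.** Let $u_t$ and $\nu_t$, $t\ge1$, be independent standard Gaussian variables. Take $x_t=(y_t,u_t)$ and $y_t=\nu_t+\sum_{j\ge1}\theta_ju_{t-j}$, with $|\theta_j|\le2^{-j}$. These systems satisfy S1 and S2 with common constants.

Put $h=\lfloor\frac12\log_2l\rfloor$. Draw $\theta_j=\pm1/(4\sqrt l)$ with independent fair signs for $j\le h$, and let $\theta_j=0$ otherwise. Two laws of $Z_{2l}$ that differ in one sign have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, each sign is estimated wrongly with probability at least $1/4$. Hence at least $h/8$ signs are wrong with probability at least $1/7$. On this event, (2) and (3) give $\overline V(\tilde M)-V^\star\ge ch/l$. Some choice of signs therefore has the stated property. □

## 4 Conclusions

Selection on separate validation data remains strongly consistent when the model set contains ARX structures of all orders with unconstrained parameters. Within that family it attains the minimax rate $\log l/l$ under exponential forgetting of an order above four, with no knowledge of the forgetting rate and no tuning parameter.

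Uniform convergence is still required for structures that are not of the form (1). The analysis of the ARX structures uses zero-mean, persistently exciting data and an equal split. Unequal splits, the exact constant in (12), and the best rate for $\gamma\le4$ are not determined here.
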